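# Sharp Iteration Bounds for Sign-Corrected Line Search in Long-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the global guarantee of the line-search quasi-Newton (LSQN) method of Zhou, Mo, and Yu can be improved. For a discounted Markov decision process (MDP) with $n$ states and horizon $h=1/(1-\gamma)$, their analysis halves the Euclidean Bellman residual in $O(n^4h^4)$ iterations. For all $n$ and $h$ above a constant depending on the algorithm parameters, we construct a two-action MDP on which $\Omega(nh^2)$ iterations reduce the residual by at most two percent. The bound holds for all proposals passing the forcing test, all step sizes passing the Armijo test, and all bounded enlargements of the sign correction. It is optimal for this class, since doubling the correction halves the residual in $O(nh^2)$ iterations on every MDP. For unmodified LSQN, we show that the worst one-step contraction factor is $1-\Theta(1/(nh^4))$. Finally, for $h\ge2$ and $n\ge h^2$, the best polygonal descent path halves the residual with $\Theta(\sqrt n\,h)$ segments in the worst case.

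## 1 Introduction

Solving a finite discounted Markov decision process (MDP) amounts to finding the zero of its Bellman residual $F(v)=v-Tv$. Let $n$ be the number of states and $h=1/(1-\gamma)$ the horizon. Value iteration (VI) contracts $\|F\|_\infty$ by the factor $\gamma$ (Puterman, 1994), and therefore halves $\|F\|_2$ within $\lceil h\ln(2\sqrt n)\rceil$ steps. With two actions per state, policy iteration (PI) terminates after $O(nh\log h)$ iterations (Scherrer, 2016). Quasi-policy iteration obtains a guarantee of the VI type by falling back on a VI step or backtracking toward it (Sharifi Kolarijani and Mohajerin Esfahani, 2026).

Another line of work requires $\|F\|_2$ to decrease at every iteration. Lee and Yang (2026) study generalized gradient descent on the squared residual. Newton directions are harder to use, because they can fail to descend at policy boundaries. For complementarity problems, Dussault et al. (2025) restore descent by selecting the direction from a polyhedron. Zhou, Mo, and Yu (2026) found a cheaper repair for MDPs: subtract a multiple of $\operatorname{sgn}F(v)$ from an inexact Newton proposal. Their line-search quasi-Newton (LSQN) method converges globally at a linear rate and locally at a superlinear rate. However, the constants in their Theorem 3.5 allow order $n^4h^4$ iterations per halving. This raises two questions. *How fast can a sign-corrected line search be, given the best inverse model and the best step sizes? And how much of its cost is forced by descent itself?*

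Earlier negative results concern other settings. Dussault et al. (2019) prove a lower bound of $n$ iterations for the Harker–Pang globalization of the Newton-min method. Asl and Overton (2020) analyze the zigzagging of gradient steps on a nonsmooth convex function under the Armijo and Wolfe conditions. Counting the segments of a path goes back to Jarre (2013) for a smooth test function and to Allamigeon et al. (2018) for interior point methods. Kaul and Végh (2026) extend the latter approach to the linear programs of MDPs. We know of no previous iteration lower bound for the sign correction.

In this paper, we answer both questions. Our main result is an MDP on which *every* run obeying the forcing test, the sign correction, and the Armijo test stalls for $\Omega(nh^2)$ iterations, although PI solves it with two evaluations. The correction holds the iterates just short of a policy boundary that they must cross, while many small residuals oscillate around zero and keep the steps short. These effects resemble sliding and chattering in discontinuous control (Utkin, 1992). The main difficulty is to show that no choice of proposals or step sizes can escape. We then show that doubling the correction attains the lower bound, and that this cost is the square of the cost of an ideal descent path.

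| Method | Worst-case steps to halve $\Vert F\Vert_2$ |
|---|---|
| LSQN, bound of Zhou et al. (2026) | $O(n^4h^4)$ |
| LSQN, this paper | $\Omega(nh^2)$ and $O(nh^4)$ |
| Any sign-corrected run of Section 2.2 | $\Omega(nh^2)$ |
| LSQN with doubled correction | $\Theta(nh^2)$ |
| Best polygonal descent path ($h\ge2$, $n\ge h^2$) | $\Theta(\sqrt n\,h)$ |

The $\Omega(nh^2)$ bounds require $n$ and $h$ to exceed a constant that depends on the algorithm parameters. Our constants are explicit but very large, so the bounds describe orders of growth rather than behavior on practical benchmarks.

Section 2 defines the class of methods. Section 3 proves the lower bound, and Section 4 proves the upper bounds. Section 5 treats general descent paths.

## 2 Sign-Corrected Line-Search Methods

In this section, we recall the construction of Zhou et al. (2026) and isolate the three properties used below. We write $[x]_+=\max\{x,0\}$ and apply $\operatorname{sgn}$ componentwise, with $\operatorname{sgn}0=0$.

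### 2.1 Bellman Residual and Descent Certificates

An MDP has states $1,\ldots,n$, finitely many actions $a$, rewards $r_i^a$, stochastic rows $P_i^a$, and discount factor $\gamma\in(0,1)$. Define
$$
q_i^a(v)=r_i^a+\gamma P_i^av,\qquad (Tv)_i=\max_a q_i^a(v),\qquad F(v)=v-Tv,\qquad \Phi(v)=\tfrac12\|F(v)\|_2^2 .
$$
For a policy $\pi$, let $J_\pi=I-\gamma P_\pi$, so that $\|J_\pi^{-1}\|_\infty\le h$. We fix parameters in the ranges allowed for LSQN:
$$
\bar\eta\in(0,1),\quad \theta\in(0,1-\bar\eta],\quad \tau\in(0,1-\theta),\quad \sigma\in(0,\tfrac12),\quad \beta\in(0,1).
$$
An action $a$ is *near-active* at state $i$ if
$$
(Tv)_i-q_i^a(v)\le\varepsilon(v):=\tau\|F(v)\|_2/\sqrt n .
$$
With $a$ ranging over the near-active actions at $i$, the upper and lower pairings are
$$
D(v;d)=\sum_i\max_a F_i(v)(d_i-\gamma P_i^ad),\qquad M(v;d)=\sum_i\min_a F_i(v)(d_i-\gamma P_i^ad).
$$

### 2.2 Admissible Runs

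Fix $\bar\rho\ge1$. A sequence $v_{k+1}=v_k+\alpha_kd_k$, stopped if $F(v_k)=0$, is an *admissible run* if every iteration has the following properties.

**(A1)** For some policy $\pi_k$ greedy at $v_k$, the proposal $p_k$ satisfies
$$\|F(v_k)+J_{\pi_k}p_k\|_2\le\bar\eta\|F(v_k)\|_2 .$$

**(A2)** With $b_k=\operatorname{sgn}F(v_k)$ and some $\rho_k\in[1,\bar\rho]$,
$$
d_k=p_k-t_kb_k,\qquad t_k=\rho_k\,\frac{[D(v_k;p_k)+\theta\|F(v_k)\|_2^2]_+}{M(v_k;b_k)} .
$$

**(A3)** The step size $\alpha_k>0$ satisfies $\Phi(v_{k+1})\le\Phi(v_k)+\sigma\alpha_kD(v_k;d_k)$.

The choices of $p_k$, $\rho_k$, and $\alpha_k$ may use complete knowledge of the MDP. LSQN is the case in which $\rho_k=1$, an inner learning procedure supplies $p_k$, and $\alpha_k$ is found by *backtracking*: it is the first of $1,\beta,\beta^2,\ldots$ satisfying (A3). By Lemma 3.1 of Zhou et al. (2026), its proposals satisfy (A1) for every initial inverse model $H_0$.

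The following estimate is taken from their Lemma 3.2, with the factor $\rho_k$ added. It shows that (A2) is well defined and that $\Phi$ decreases along every admissible run.

**Lemma 2.1.** *At every iteration, $M(v_k;b_k)\ge\|F(v_k)\|_1/h$ and*
$$
D(v_k;d_k)\le-\theta\|F(v_k)\|_2^2-(1-1/\rho_k)\,t_kM(v_k;b_k).
$$

*Proof.* Drop the index $k$. Every action satisfies $F_i(b_i-\gamma P_i^ab)\ge(1-\gamma)|F_i|$, which gives the first bound. The second is immediate if $t=0$. Otherwise $D(v;p)=tM(v;b)/\rho-\theta\|F\|_2^2$, and we use $D(v;p-tb)\le D(v;p)-tM(v;b)$. ∎

## 3 A Lower Bound for All Admissible Runs

In this section, we first construct the MDP and a region next to its policy boundary. We then describe every admissible direction and step in that region. Finally, a potential argument shows that no run leaves the region in fewer than order $nh^2$ iterations.

### 3.1 The Hard Instance

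Define the constants
$$
L=\left\lceil\frac{100}{(1-\bar\eta)^2}\right\rceil,\quad R=\bar\rho L,\quad Z=\frac{4\cdot10^{10}}{\sigma},\quad \lambda_1=\frac{L}{6\bar\rho},\quad \lambda_2=4LZ,
$$
and assume
$$
n\ge\max\{2L+8,\,4\bar\rho^2\},\qquad h\ge 600\lambda_2RZ/\tau. \tag{1}
$$
Set $m=n-L-4\ge n/2$ and $N=mh^2$. The MDP has actions $0$ and $1$ and three kinds of states.

* **Absorbing states.** States $3$ and $4$, and a set $\mathcal C$ of $L$ further states, are absorbing with reward zero under both actions.
* **Followers.** Each of $m$ states has reward zero under both actions. It moves to state $4$ with probability $\frac12+\frac1{4\gamma}$ and to state $3$ otherwise.
* **Decision states.** At $j\in\{1,2\}$, put $\mu_j=\lambda_j/(\gamma h)$. Action $0$ has reward zero and, with probability $\mu_j(R+\frac12)$, moves to a uniformly random state of $\mathcal C$. Action $1$ has reward $\lambda_jc_0$, with $c_0$ given below. It moves to state $3$ with probability $\mu_jR$ and to state $4$ with probability $\mu_j/2$. Both actions otherwise remain at $j$.

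By (1), these probabilities are valid. We call the $L+4$ states other than the followers the *core*. Let $J$ be the Jacobian of the policy that always takes action $0$, and define
$$
\ell(x)=\frac{R+\frac12}{L}\sum_{i\in\mathcal C}x_i-Rx_3-\tfrac12x_4,\qquad G(v)=\frac{\ell(v)}h-c_0 .
$$
Then
$$
q_j^0(v)-q_j^1(v)=\lambda_jG(v),\qquad j=1,2. \tag{2}
$$
Thus the two decision states share the policy boundary $G=0$, and $F(v)=Jv$ whenever $G(v)\ge0$.

Let $\varphi_3=-1$, $\varphi_4=1/L$, $\varphi_i=-1/L$ on the other core states, and $\varphi_i=0$ on the followers. Note that $\|\varphi\|_2\le1+1/L$. Set
$$
v_0=J^{-1}\varphi,\qquad c_0=\ell(\varphi)-\frac{\tau\|\varphi\|_2}{\lambda_2\sqrt n}>0 .
$$
Since $v_0=h\varphi$ on the absorbing states, $G(v_0)>0$. Hence $F(v_0)=\varphi$ and $G(v_0)=\varepsilon(v_0)/\lambda_2$.

Split $F(v)$ into its core part $f$ and its follower part $z$, and introduce
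$$
W=\|f\|_1,\qquad X=\sqrt N\|z\|_2,\qquad Y=mh\|z\|_\infty,
$$
$$
B=h\sum_i z_i\left(\operatorname{sgn}z_i-\tfrac12\right),\qquad y=N\left(G(v)-\frac{\varepsilon(v)}{\lambda_2}\right).
$$
Since $\frac12h\|z\|_1\le B\le\frac32h\|z\|_1$, we have
$$
0\le B\le\tfrac32X,\qquad X^2\le2BY. \tag{3}
$$
Let $\mathcal R$ be the set of value vectors satisfying
$$
\|F(v)\|_2\le\|\varphi\|_2,\qquad \|f-\varphi_{\rm core}\|_\infty\le\frac1{2L},\qquad X\le Z,\qquad |y|\le2400RZ^2. \tag{4}
$$
At $v_0$ we have $X=Y=y=0$, so $v_0\in\mathcal R$. An iteration starting in $\mathcal R$ is called *weak* if $y>0$ and *strong* if $y\le0$.

### 3.2 Directions and Steps Near the Boundary

The first lemma shows that the correction is active throughout $\mathcal R$. A weak correction lets the iterate approach the boundary, whereas a strong correction pushes it back.

**Lemma 3.1.** *Let $v\in\mathcal R$, and let $p$, $t$, and $d=p-tb$ satisfy (A1) and (A2). Write $F=F(v)$ and*
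$$
\omega=-\ell(p)/h,\qquad s=t/h,\qquad \Gamma=tM(v;b).
$$
*Then $G(v)\ge\tau/(4\lambda_2\sqrt n)$, and*
$$
70\bar\rho\le\omega\le3R,\qquad 1\le\Gamma=s(W+B)\le\frac{\bar\rho\,\omega\lambda_2}{30},\qquad s\ge\frac1{2Z},\qquad -4\Gamma\le F^\top Jd\le-\Gamma. \tag{5}
$$
*In a weak iteration, $s\le\omega/4$. In a strong iteration, $s\ge\omega$ and $D(v;d)\le-\Gamma$.*

*Proof.* By (3) and (4), the core residuals have the same signs as in $\varphi$, and
$$
0.995\le|F_3|\le\|F\|_2\le1.01,\qquad 1\le W\le3,\qquad W+B\le2Z. \tag{6}
$$

*Near-active actions.* Since $\varepsilon(v)\ge\tau/(2\sqrt n)$ and $N\ge nh^2/2$, conditions (1) and (4) give $|y|/N\le\varepsilon(v)/(2\lambda_2)$. Therefore
$$
\frac{\varepsilon(v)}{2\lambda_2}\le G(v)\le\frac{3\varepsilon(v)}{2\lambda_2}.
$$
This proves the bound on $G(v)$ and shows that every greedy policy has Jacobian $J$. By (2) and $\lambda_1\le\lambda_2/2$, action $1$ is near-active at state $1$. It is near-active at state $2$ exactly when $y\le0$.

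Put $\Lambda=\lambda_1|F_1|$ in a weak iteration and $\Lambda=\lambda_1|F_1|+\lambda_2|F_2|$ in a strong one. As $F_1,F_2<0$, every vector $x$ satisfies
$$
D(v;x)=F^\top Jx+\Lambda[-\ell(x)/h]_+,\qquad M(v;x)=F^\top Jx-\Lambda[\ell(x)/h]_+. \tag{7}
$$
We have $\ell(b)=-1$. Moreover, $(Jb)_i=b_i/h$ on the core and $(Jb)_i=b_i-\frac12$ on the followers. Hence $M(v;b)=F^\top Jb=(W+B)/h$, and so $\Gamma=s(W+B)$.

*The proposal.* Let $w=-Jp$. By (A1), $\|w-F\|_2\le\bar\eta\|F\|_2$. Using $\theta\le1-\bar\eta$, we obtain
$$
\|w\|_2\le2.02,\qquad -3\le F^\top Jp\le-\theta\|F\|_2^2,\qquad -w_3\ge1-\bar\eta-\frac3{2L}. \tag{8}
$$
On the absorbing states $w=-p/h$, so $\omega=\ell(w)$. Since $R\ge L\ge100$, the linear functional $x\mapsto\ell(x)/R+x_3$ has Euclidean norm at most $1.01/\sqrt L$. Consequently,
$$
3\ge\frac\omega R\ge1-\bar\eta-\frac3{\sqrt L}\ge0.7(1-\bar\eta),
$$
which gives $70\bar\rho\le\omega\le3R$.

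*The correction.* Equations (7) and (8) give
$$
\omega\Lambda-3\le D(v;p)+\theta\|F\|_2^2\le\omega\Lambda .
$$
By (4),
$$
\frac1{12\bar\rho}\le\lambda_1|F_1|\le\frac1{4\bar\rho},\qquad \lambda_2|F_2|\ge2Z,\qquad \Lambda\le\frac{\lambda_2}{30}.
$$
In particular, $\omega\lambda_1|F_1|\ge4$, and (A2) yields $1\le\omega\Lambda-3\le\Gamma\le\bar\rho\,\omega\Lambda$. Together with (6), (8), and $F^\top Jd=F^\top Jp-\Gamma$, this proves (5).

In a weak iteration, $s\le\Gamma\le\omega/4$. In a strong iteration, $\Gamma\ge2Z\omega$, so $s\ge\omega$. Then $\ell(d)/h=s-\omega\ge0$, and (7) gives $D(v;d)=F^\top Jd\le-\Gamma$. ∎

The next lemma shows that the followers limit the step length. It also shows that, in a strong iteration with $B$ large, the Armijo test forces their residual norm to decrease.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $v^+=v+\alpha d$ satisfy (A3). Put $\hat\alpha=N\alpha$ and $u=\hat\alpha s$, and mark quantities at $v^+$ by a superscript $+$. Then $G(v^+)>0$ and*
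$$
u\le384(1+X),\qquad X^+\le X+2u,\qquad Y^+\le\max\{Y,2u\},\qquad \|f^+-f\|_\infty\le\frac{3\hat\alpha+u}N. \tag{9}
$$
*A weak iteration satisfies*
$$
-\hat\alpha\omega\le y^+-y\le-\tfrac12\hat\alpha\omega,\qquad \tfrac12(X^+)^2-\tfrac12X^2\le\tfrac32\hat\alpha\omega, \tag{10}
$$
*and a strong iteration satisfies*
$$
0\le y^+-y\le u,\qquad \tfrac12(X^+)^2-\tfrac12X^2\le(6-\sigma B)u. \tag{11}
$$

*Proof.* *Follower residuals.* These residuals are affine on all of $\mathbb R^n$, so
$$
z_i^+-z_i=-\alpha\left(w_i+t(b_i-\tfrac12)\right).
$$
By (1) and (5), $t=hs\ge12$, and hence $|w_i|\le t/4$. Each increment therefore has magnitude between $\alpha t/4$ and $2\alpha t$. Its sign is opposite to that of $z_i$ whenever $z_i\ne0$. Since $mh\alpha t=u$, the bounds on $X^+$ and $Y^+$ follow, and
$$
\|z^+-z\|_2\ge\frac{u}{4\sqrt N}. \tag{12}
$$

*The step does not cross the boundary.* Since $\Phi(v^+)\le\Phi(v)$, we have $\|z^+-z\|_2\le3$. Thus (12) gives $u\le12\sqrt N$, and
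$$
\alpha=\frac{u}{Ns}\le\frac{24Z}{\sqrt N}\le\frac{48Z}{h\sqrt n}.
$$
By Lemma 3.1 and (1),
$$
G(v^+)=G(v)+\alpha(s-\omega)\ge\frac{\tau}{4\lambda_2\sqrt n}-\frac{144RZ}{h\sqrt n}>0 .
$$
Hence $F(v^+)=F+\alpha Jd$.

*The step length.* Expanding $\Phi$ and using (5) and (12), we obtain
$$
0\ge\Phi(v^+)-\Phi(v)=\alpha F^\top Jd+\tfrac12\|F(v^+)-F\|_2^2\ge-4\alpha\Gamma+\frac{u^2}{32N}. \tag{13}
$$
As $N\alpha\Gamma=u(W+B)$, this gives $u\le128(W+B)\le384(1+X)$. On the core, $f_i^+-f_i=-\alpha(w_i+sb_i)$, which completes (9).

*The change in $y$.* By (6) and (13), $0\le\|F\|_2-\|F(v^+)\|_2\le9\alpha\Gamma$. Using (5) and $\sqrt n\ge2\bar\rho$, we find
$$
0\le\frac{N(\varepsilon(v)-\varepsilon(v^+))}{\lambda_2}\le\frac{9\hat\alpha\Gamma}{\lambda_2\sqrt n}\le\frac{\hat\alpha\omega}4 .
$$
Therefore
$$
\hat\alpha(s-\omega)\le y^+-y\le\hat\alpha\left(s-\tfrac34\omega\right).
$$
The bounds on $s$ in Lemma 3.1 now give the first parts of (10) and (11).

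*The change in $X$.* By (6) and (8),
$$
\tfrac12\|f^+\|_2^2-\tfrac12\|f\|_2^2\ge f^\top(f^+-f)\ge-3\alpha(1+s).
$$
Subtracting this from (A3) and multiplying by $N$ gives
$$
\tfrac12(X^+)^2-\tfrac12X^2\le3(\hat\alpha+u)+\sigma\hat\alpha D(v;d).
$$
In a weak iteration, $D(v;d)<0$ and $\hat\alpha+u\le\hat\alpha(1+\omega/4)\le\hat\alpha\omega/2$. In a strong iteration, $\hat\alpha\le u$ and $\hat\alpha D(v;d)\le-\hat\alpha\Gamma\le-uB$. This proves the remaining claims. ∎

### 3.3 The Iteration Lower Bound

A run could still try to escape by gradually enlarging the follower residuals, since by (9) this would permit longer steps. The proof of the main theorem excludes this possibility.

**Theorem 3.3.** *Suppose that $n$ and $h$ satisfy (1). On the two-action MDP of Section 3.1, every admissible run from $v_0$ satisfies*
$$
\|F(v_k)\|_2\ge\|F(v_k)\|_\infty\ge0.98\,\|F(v_0)\|_2\qquad\text{for all } k\le\frac{nh^2}{11200\,LZ^2}.
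$$
*At these iterates, no greedy policy is optimal. In particular, this holds for LSQN with every initial inverse model.*

*Proof.* We show by induction that $v_k\in\mathcal R$ for all $k\le N/(5600LZ^2)$. Suppose that $v_0,\ldots,v_k\in\mathcal R$ and $k+1\le N/(5600LZ^2)$. Subscripts now denote iterations. From (5), (9), and $Y_0=0$, we obtain
$$
u_j\le400Z,\qquad \hat\alpha_j\le800Z^2,\qquad Y_j\le800Z\qquad(j\le k). \tag{14}
$$
We verify (4) at $v_{k+1}$. Its first condition follows from the decrease of $\Phi$.

*The core.* By (9) and (14), each iteration changes a core residual by at most $2800Z^2/N$. The total change over $k+1$ iterations is at most $1/(2L)$.

*The distance to the boundary.* If iteration $k$ is strong, then $y_k\le y_{k+1}\le u_k\le400Z$. If it is weak, then $y_k\ge y_{k+1}\ge-\hat\alpha_k\omega_k\ge-2400RZ^2$. In both cases, $|y_{k+1}|\le2400RZ^2$.

*The followers.* Consider the potential
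$$
V_j=\tfrac12X_j^2+3y_j,\qquad V_0=0 .
$$
By (10), weak iterations do not increase $V$. By (11), a strong iteration satisfies
$$
V_{j+1}-V_j\le(9-\sigma B_j)u_j .
$$
Call a strong iteration *exceptional* if $B_j\le9/\sigma$. Only exceptional iterations can increase $V$. At such an iteration, (3), (14), and $y_j\le0$ give
$$
X_j^2\le\frac{14400Z}\sigma,\qquad V_{j+1}\le\frac{7200Z}\sigma+3600Z\le\frac{9000Z}\sigma .
$$
It follows that $V_j\le9000Z/\sigma$ for all $j\le k+1$. At a weak iteration $y_j>0$, and hence $X_j^2\le2V_j\le18000Z/\sigma$.

Thus, if iteration $k$ is weak or exceptional, then $X_k\le135\sqrt{Z/\sigma}$. Since $\sqrt{Z/\sigma}=Z/(2\cdot10^5)$, equation (9) yields
$$
X_{k+1}\le769(1+X_k)\le769\cdot136\sqrt{Z/\sigma}<Z .
$$
Otherwise, iteration $k$ is strong with $B_k>9/\sigma$, and (11) gives $X_{k+1}\le X_k\le Z$. This completes the induction.

Since $N\ge nh^2/2$, the residual bound follows from (6). The optimal value $v^*$ vanishes on the absorbing states, so $G(v^*)=-c_0<0$. By (2), action $1$ is the only optimal action at the decision states, whereas action $0$ is the only greedy action there throughout $\mathcal R$. ∎

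PI solves this instance with two evaluations. The initial greedy policy has value zero, and the policy greedy at zero is optimal.

**Remark 3.4 (Other step rules).** Exact line search also obeys the lower bound. The proof that $G(v^+)>0$ used only $\Phi(v^+)\le\Phi(v)$. A global minimizer along $d$ therefore lies inside the interval on which $\Phi(v+\alpha d)$ is a single quadratic. It changes $\Phi$ by $\frac12\alpha F^\top Jd\le\sigma\alpha D(v;d)$, and so satisfies (A3).

Testing the uncorrected full step first does not help either. For $v\in\mathcal R$, equation (2) gives
$$
F_2(v+p)\le(F+Jp)_2+\lambda_2(G(v)-\omega)<-2,
$$
so that step increases $\Phi$.

**Remark 3.5 (Onset of the local rate).** Conditions (A1)–(A3) are invariant under a common positive scaling of rewards and values. Theorem 3.3 therefore holds with an arbitrarily small initial residual. Under (1), no residual threshold depending only on $n$, $\gamma$, and the algorithm parameters guarantees that the superlinear phase of LSQN has begun.

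## 4 Sharp Global Linear Rates

In this section, we show that the order $nh^2$ is attained. The argument follows the step-size analysis of Zhou et al. (2026, Lemma 3.3 and Theorem 3.5), with two changes. We measure directions in the infinity norm, and we retain the extra term in Lemma 2.1.

**Theorem 4.1.** *Consider any finite discounted MDP and any iteration satisfying (A1) and (A2) with $\rho_k=\rho$. Define*
$$
\kappa=\frac{\min\{\theta/2,\ 1-1/\rho\}}h\quad\text{if }\rho>1,\qquad \kappa=\frac\theta{7h^2}\quad\text{if }\rho=1 .
$$
*Then backtracking terminates, and*
$$
\Phi(v_{k+1})\le\left(1-\frac{\sigma\beta\tau\kappa^2}{2n}\right)\Phi(v_k).
$$
*In particular, with $\rho=2$ the residual is halved within $\lceil12nh^2/(\sigma\beta\tau\theta^2)\rceil$ iterations.*

*Proof.* Drop the index $k$, and scale the problem so that $\|F(v)\|_2=1$. Put $\delta=\|d\|_\infty$ and $S=-D(v;d)\ge\theta$.

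*Descent per unit length.* We claim that $S\ge\kappa\delta$. By (A1), $\|p\|_\infty\le h\|J_\pi p\|_\infty\le2h$, so $\delta\le2h+t$. If $\rho>1$, Lemma 2.1 gives
$$
S\ge\theta+(1-1/\rho)\,t/h\ge\kappa(2h+t).
$$
If $\rho=1$, then $D(v;p)\le4h\|F\|_1$ and $M(v;b)\ge\|F\|_1/h$ imply $t\le5h^2$. Hence $\delta\le7h^2$, and the claim follows again.

*Accepted step sizes.* Let $0<\alpha\le\alpha_*:=\tau\kappa/(4n\delta)$. Along the step, each $q_i^a$ changes by at most $\alpha\delta\le\varepsilon(v)/2$. Thus an action $a$ greedy at $v+\alpha d$ is near-active at $v$. If $a_0$ is greedy at $v$, then
$$
\alpha(d_i-\gamma P_i^ad)\le F_i(v+\alpha d)-F_i(v)\le\alpha(d_i-\gamma P_i^{a_0}d).
$$
The increment $\Delta F=F(v+\alpha d)-F(v)$ therefore satisfies $F^\top\Delta F\le-\alpha S$ and $\|\Delta F\|_\infty\le2\alpha\delta$. Consequently,
$$
\Phi(v+\alpha d)\le\Phi(v)-\alpha S+2n\alpha^2\delta^2\le\Phi(v)-\tfrac12\alpha S,
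$$
which implies (A3).

Backtracking thus accepts some $\alpha\ge\min\{1,\beta\alpha_*\}$. Since $\kappa\le\theta$, the decrease in $\Phi$ is at least $\sigma\alpha S\ge\sigma\beta\tau\kappa^2/(4n)$. Dividing by $\Phi(v)=\frac12$ gives the rate. For $\rho=2$, we have $\kappa=\theta/(2h)$, and the iteration count follows from $8\ln4<12$. ∎

Doubling the correction costs no additional work. It also preserves the local result of Zhou et al. (2026, Theorem 4.3), whose proof derives from $v_k\to v^*$ and their vanishing forcing tolerance that the correction is eventually zero.

The next example shows that the factor in Theorem 4.1 cannot be improved in order for unmodified LSQN.

**Proposition 4.2.** *For $n\ge4$ and $h\ge12$, there are a deterministic two-action MDP and initial data $v_0,H_0$ for which LSQN satisfies*
$$
\Phi(v_1)\ge\left(1-\frac{500}{nh^4}\right)\Phi(v_0).
$$

*Proof.* State $2$ is absorbing, and states $3,\ldots,n$ move to state $2$, all with reward zero. At state $1$, action $0$ is a loop with reward zero and action $1$ moves to state $2$. Take
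$$
v_0=-h(1,2,2\gamma,\ldots,2\gamma)^\top,
$$
and choose the remaining reward so that $q_1^0(v_0)-q_1^1(v_0)=g$, where $0<g\le\tau/\sqrt n$. Then $F=F(v_0)=(-1,-2,0,\ldots,0)^\top$, and both actions are near-active at state $1$.

Let $J$ and $J'$ be the Jacobians using actions $0$ and $1$ there, and take $H_0=J^{-1}$. The proposal is $p=-v_0$. Direct calculation gives
$$
D(v_0;p)=F^\top J'p=h-6,\qquad M(v_0;b)=F^\top J'b=3/h .
$$
Thus $t=h(h-6+5\theta)/3\ge h^2/6$, and $d$ does not depend on $g$. Moreover,
$$
F^\top J'd=-5\theta,\qquad \|J'd\|_2^2\ge(n-2)\gamma^2t^2\ge nh^4/90 .
$$
Since $d_2>d_1$, the residual of the limiting MDP with $g=0$ at $v_0+\alpha d$ equals $F+\alpha J'd$ for every $\alpha\ge0$. Its squared norm is at least
$$
5-\frac{25\theta^2}{\|J'd\|_2^2}\ge5\left(1-\frac{450}{nh^4}\right).
$$
For $g>0$, the residual differs from this limit by at most $g$ in norm, uniformly in $\alpha$. A sufficiently small $g$ proves the claim. ∎

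## 5 The Complexity of Descent Paths

In this section, we remove all restrictions on the directions. A *halving path* from $v_0$ is a polygonal path along which $\Phi$ is nonincreasing and whose endpoint $v$ satisfies $\|F(v)\|_2\le\frac12\|F(v_0)\|_2$. Following Jarre (2013), we count its segments.

A lower bound on this count applies to every method that descends throughout each step, for example by stopping at the first local minimizer along a descent direction. It does not apply to steps that jump over a ridge of $\Phi$. For the upper bound, we interpolate the classical Newton path, which also underlies the path search of Ralph (1994).

**Theorem 5.1.** *In every finite discounted MDP, every non-optimal $v_0$ has a halving path with at most $34\sqrt n\,h$ segments. Conversely, if $h\ge2$ and $n\ge h^2$, there are a deterministic two-action MDP and a vector $v_0$ from which every halving path has at least $\sqrt n\,h/400$ segments.*

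*Proof.* *Upper bound.* Scale so that $\varphi=F(v_0)$ has unit Euclidean norm. Let $x(s)$ be the optimal value vector for the rewards $r_i^a+s\varphi_i$. Then $F(x(s))=s\varphi$ and $x(1)=v_0$. Each coordinate
$$
x_i(s)=\max_\pi\left(J_\pi^{-1}(r_\pi+s\varphi)\right)_i
$$
is convex and piecewise affine, with slopes in $[-h,h]$. For an open interval $I$, let $c_i(I)\le2h$ be the sum of its slope jumps in $I$.

Cut $(\frac12,1)$ into open intervals satisfying
$$
|I|\le\frac1{\sqrt n\,h},\qquad \sum_ic_i(I)\le\frac{\sqrt n}8,\qquad \sum_i|\varphi_i|c_i(I)\le\frac18. \tag{15}
$$
The three left-hand sides are measures of total mass at most $\frac12$, $2nh$, and $2\sqrt n\,h$. Cutting at their quantiles uses at most $(\frac12+16+16)\sqrt n\,h$ points, and so gives at most $34\sqrt n\,h$ intervals.

On one such interval, write $c_i=c_i(I)$, let $\bar x$ be the chord of $x$, and put $\psi(s)=F(\bar x(s))-s\varphi$. Convexity gives $\bar x\ge x$, so monotonicity of $T$ gives $\psi\le\bar x-x$. Each $\psi_i$ is concave and vanishes at both endpoints. The function $\bar x_i-x_i$ also vanishes there and has slopes in $[-c_i,c_i]$. Comparing endpoint slopes yields $|\psi_i'|\le c_i$, and hence $|\psi_i|\le|I|c_i$.

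By (15), for almost every $s\in I$,
$$
\frac d{ds}\Phi(\bar x(s))=(s\varphi+\psi)^\top(\varphi+\psi')\ge\frac12-2\sum_i|\varphi_i|c_i-2h|I|\sum_ic_i\ge0 .
$$
The chords, traversed from $s=1$ to $s=\frac12$, form a halving path.

*Lower bound.* Let $K=\lfloor\sqrt n\,h/100\rfloor$. We may assume $K\ge1$, since otherwise the claim is trivial. As $K\le n/100$, we have $m:=\lfloor(n-2)/K\rfloor\ge n/(2K)$. Put
$$
\Delta=\frac1{4(K+1)},\qquad \xi_j=\frac34+j\Delta\qquad(0\le j\le K+1).
$$
States $1$ and $2$ are absorbing with reward zero. For each $j=1,\ldots,K$, take a group of $m$ states. These states can move to state $1$ with reward zero or to state $2$ with reward $\gamma h\xi_j$. Any remaining states are absorbing with reward zero.

Define $\xi(v)=(v_1-v_2)/h=F_1(v)-F_2(v)$. A state $i$ in group $j$ has residual
$$
F_i(v)=v_i-\gamma v_1-\gamma h[\xi_j-\xi(v)]_+. \tag{16}
$$
Choose $v_0$ with $F(v_0)=(1,0,\ldots,0)^\top$. Every halving path starts at $\xi=1$ and ends at $\xi\le1/\sqrt2<\frac34$.

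Call $j\in\{1,\ldots,K\}$ *free* if no vertex of the path has $\xi\in(\xi_{j-1},\xi_{j+1})$. For free $j$, a single segment traverses this whole window. Parametrize that segment by $\xi$. By (16), $F$ is affine on each half of the window, and its two derivatives differ by $\gamma h\ge h/2$ in $m$ coordinates. On one of the halves, therefore, $\|dF/d\xi\|_2^2\ge mh^2/16$.

On that half, $\Phi$ is a monotone quadratic with second derivative at least $mh^2/16$. It thus decreases along the path by at least $mh^2\Delta^2/32$. Each piece of the path is counted for at most two indices, and the total decrease is at most $\frac12$. The number of free indices is consequently at most
$$
\frac{32}{mh^2\Delta^2}\le\frac{4096K^3}{nh^2}\le\frac K2 .
$$
Each vertex lies in at most two windows, and the endpoints lie in none. The path therefore has at least $K/4+1\ge\sqrt n\,h/400$ segments. ∎

## 6 Conclusion

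This paper shows that, for large $n$ and $h$, the optimal worst-case cost of halving the Bellman residual by an admissible sign-corrected run is $\Theta(nh^2)$ iterations. Doubling the correction in LSQN attains this order. Better inverse models and better Armijo steps cannot reduce it, although descent paths with $O(\sqrt n\,h)$ segments always exist.

Two questions remain open. For unmodified LSQN, we have determined the worst one-step factor and the linear dependence on $n$, but the exponent of $h$ in the total halving count is only known to lie between $2$ and $4$. We also do not know whether an inexpensive direction rule attains the order $\sqrt n\,h$, since the path in Theorem 5.1 is built from solutions of perturbed MDPs.

## References

Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1).

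Asl, A., and Overton, M. L. (2020). Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optimization Methods and Software*, 35(2). arXiv:1711.08517.

Dussault, J.-P., Frappier, M., and Gilbert, J. C. (2019). A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. *EURO Journal on Computational Optimization*, 7(4).

Dussault, J.-P., Frappier, M., and Gilbert, J. C. (2025). Polyhedral Newton-min algorithms for complementarity problems. *Mathematical Programming*. doi:10.1007/s10107-025-02219-y.

Jarre, F. (2013). On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28(3).

Kaul, M., and Végh, L. A. (2026). Markov decision processes have exponential straight line complexity. arXiv:2612.34243.

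Lee, D., and Yang, H. (2026). Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Ralph, D. (1994). Global convergence of damped Newton's method for nonsmooth equations via the path search. *Mathematics of Operations Research*, 19(2).

Scherrer, B. (2016). Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3).

Sharifi Kolarijani, M. A., and Mohajerin Esfahani, P. (2026). From optimization to control: Quasi-policy iteration. *IEEE Transactions on Automatic Control*, 71(6). arXiv:2311.11166.

Utkin, V. I. (1992). *Sliding Modes in Control and Optimization*. Springer.

Zhou, W., Mo, Y., and Yu, W. (2026). A globally convergent line-search quasi-Newton method for discounted Markov decision processes. arXiv:2611.11073.
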